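# On the Rademacher Complexity of Graph Neural Networks: One Graph at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Rademacher complexity of a Graph Neural Network (GNN) depends on which graphs the network can separate and on how smoothly its output varies. Carrasco et al. proved that this complexity is Lipschitz in the Wasserstein distance between samples. They also bounded it from both sides in terms of equivalence classes, covers and quotient spaces. We derive all of these results from two lemmas, each proved in a few lines by averaging over a single random sign. The argument treats the discrete and metric regimes together, avoids expansions around the centers of a cover, and does not use the sharp Khintchine inequality. It also gives stronger conclusions: the discrete stability constant drops from 2 to the optimal value 1, and the geometric lower bounds lose their error term.

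## 1 Introduction

Message-passing GNNs cannot separate graphs that the Weisfeiler–Leman test identifies [2, 3], and this restriction also limits their ability to overfit. Morris et al. [4] quantified the effect through the VC dimension. Garg et al. [5] bounded the Rademacher complexity in terms of the architecture, while Chuang and Jegelka [6] introduced a pseudo-metric on graphs for which these networks are Lipschitz.

Carrasco et al. [1] combined these viewpoints for arbitrary invariants and pseudo-metrics. The theorem of their main text states that the empirical Rademacher complexity is stable under Wasserstein perturbations of the sample. It comes with two-sided bounds for partitions, covers and quotients.

Their proofs treat these settings separately. Discrete stability is proved by regrouping the sample by color and sharing one sequence of signs per color between the two samples. Metric stability has its own, shorter argument. The covering and quotient bounds take four computations with an expansion around the centers. All lower bounds invoke the sharp Khintchine inequality of Szarek and Haagerup [7, 8].

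We show that two elementary lemmas suffice. Their ingredients are classical and are credited in Appendix A. Our *contributions* are the following.

**(i) One argument for stability.** We bound the cost of replacing a single graph in the sample. Both regimes of the stability theorem follow at once, with optimal constants.

**(ii) Partition bounds without Khintchine's inequality.** The upper and lower bounds both come from squaring one binomial series.

**(iii) Geometry as a consequence.** The covering upper bound is the partition bound applied after moving each graph to its center. The lower bound is the inequality $\sqrt{a+b}\le\sqrt a+\sqrt b$. The quotient bounds are a special case.

## 2 Notation and preliminaries

**Samples and complexity.** Write $[m]=\{1,\dots,m\}$. Let $\mathcal G$ be the set of graphs and $\mathcal F$ a nonempty class of functions $\mathcal G\to[-1,1]$, such as those computed by a GNN architecture. A *sample* is a tuple $S=(G_1,\dots,G_m)$, with repetitions allowed. For independent uniform signs $\sigma_i\in\{-1,1\}$, set
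$$
\mathcal R_S(\mathcal F)=\frac1m\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_i f(G_i).
$$
The signs are exchangeable, so the order of the sample does not matter.

**Invariants.** For a graph invariant $T:\mathcal G\to\mathcal C$, we write $\mathcal F\preceq T$ if $T(G)=T(H)$ implies $f(G)=f(H)$ for all $f\in\mathcal F$. Let $\mu_S^T(c)$ be the fraction of entries of $S$ with label $c$. Following [1], a class $\mathcal F\preceq T$ is *maximally expressive* on $S$ if every assignment of signs to the $T$-classes of $S$ is realized by some $f\in\mathcal F$.

**Covers.** Given a pseudo-metric $d$ on $\mathcal G$, the class is *$\lambda$-Lipschitz* if $|f(G)-f(H)|\le\lambda d(G,H)$ for all $f,G,H$. An *$\varepsilon$-cover* of $S$ is a finite list of centers in $\mathcal G$ such that each $G_i$ is within distance $\varepsilon$ of a center. As in [1], each graph is assigned to its nearest center, with ties going to the smallest index. The graphs assigned to one center form a *cell*.

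**Distances between samples.** For samples $S,S'$ of size $m$, the two Wasserstein distances used in [1] are
$$
W_1^T(S,S')=\frac12\sum_{c\in\mathcal C}\bigl|\mu_S^T(c)-\mu_{S'}^T(c)\bigr|,
\qquad
W_1^d(S,S')=\min_{\pi}\frac1m\sum_{i=1}^m d(G_i,G'_{\pi(i)}),
$$
where $\pi$ ranges over the permutations of $[m]$.

Our proofs use no graph structure, so $\mathcal G$ may be any set and $T$ any map on it.

## 3 Complexity bounds: From one graph to a cover

Define the cost of replacing $G$ by $H$ as
$$
\rho(G,H)=\min\Bigl\{1,\ \sup_{f\in\mathcal F}|f(G)-f(H)|\Bigr\}.
$$

**Lemma 1 (Replacement).** *For any samples $S,S'$ of size $m$ and any permutation $\pi$ of $[m]$,*
$$
\bigl|\mathcal R_S(\mathcal F)-\mathcal R_{S'}(\mathcal F)\bigr|\le\frac1m\sum_{i=1}^m\rho(G_i,G'_{\pi(i)}).
$$

The second lemma concerns a sum $Z_n=\sigma_1+\dots+\sigma_n$ of independent signs.

**Lemma 2 (Sum of signs).** *For every $n\ge1$, we have $\sqrt{n/2}\le\mathbb E|Z_n|\le\sqrt n$.*

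Both lemmas are proved in Appendix B.1. The results of this section are deduced from them in Appendix B.2.

### 3.1 Bounds from graph invariants

**Proposition 3 (Partitions).** *Split the entries of $S$ into $p$ blocks, containing fractions $\mu_1,\dots,\mu_p$ of the sample. If every $f\in\mathcal F$ is constant on each block, then*
$$
\mathcal R_S(\mathcal F)\le\sum_{j=1}^p\sqrt{\frac{\mu_j}{m}}.
$$
*If the blocks are the $T$-classes and $\mathcal F$ is maximally expressive on $S$, then also*
$$
\mathcal R_S(\mathcal F)\ge\sum_{j=1}^p\sqrt{\frac{\mu_j}{2m}}.
$$

For $\mathcal F\preceq T$ and the partition into $T$-classes, this is the partition bound of [1].

### 3.2 Bounds from geometry

**Proposition 4 (Covers).** *Let $\mathcal F$ be $\lambda$-Lipschitz for $d$. Take any $\varepsilon$-cover of $S$, with cells containing fractions $\mu_1^\varepsilon,\dots,\mu_q^\varepsilon$ of the sample. Then*
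$$
\mathcal R_S(\mathcal F)\le\sum_{k=1}^{q}\sqrt{\frac{\mu_k^\varepsilon}{m}}+\lambda\varepsilon. \tag{1}
$$
*If $\mathcal F$ is maximally expressive on $S$, and $T(G)=T(H)$ implies $d(G,H)=0$, then also*
$$
\mathcal R_S(\mathcal F)\ge\sum_{k=1}^{q}\sqrt{\frac{\mu_k^\varepsilon}{2m}}. \tag{2}
$$

A smallest cover gives the covering-number bounds of [1]. The lower bound there has an additional term $-\lambda\varepsilon$, and it also assumes that $d(G,H)=0$ implies $T(G)=T(H)$. Neither is needed.

**Passing to the quotient.** Suppose $\mathcal F\preceq T$, and let $Q$ be the set of $T$-classes of $S$. Each $f\in\mathcal F$ induces a function $\bar f([G])=f(G)$ on $Q$.

**Corollary 5 (Quotients).** *Let $\bar d$ be a pseudo-metric on $Q$ for which every $\bar f$ is $\lambda$-Lipschitz. Take an $\varepsilon$-cover of $Q$, and let $\mu_k^\varepsilon$ be the fraction of entries of $S$ whose class lies in cell $k$. Then (1) holds. If $\mathcal F$ is maximally expressive on $S$, so does (2).*

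This is the quotient theorem of [1], again without the loss $-\lambda\varepsilon$.

## 4 Stability across datasets

We now state the main theorem. Its proof uses only Lemma 1 and appears in Appendix B.3.

**Theorem 6 (Stability).** *Let $S,S'$ be any two samples of size $m$.*

- *Discrete regime. If $\mathcal F\preceq T$, then*
$$\bigl|\mathcal R_S(\mathcal F)-\mathcal R_{S'}(\mathcal F)\bigr|\le W_1^T(S,S').$$
- *Pseudo-metric regime. If $\mathcal F$ is $\lambda$-Lipschitz for $d$, then*
$$\bigl|\mathcal R_S(\mathcal F)-\mathcal R_{S'}(\mathcal F)\bigr|\le\lambda\,W_1^d(S,S').$$

The theorem of [1] is the same statement with $2W_1^T$ in the first inequality. Its cross-dataset generalization and perturbation corollaries follow by substituting the stability bound, so they carry over with the discrete transport term halved.

**Remark (Optimality).** Both constants are attained for every $m$. Choose $G,H$ with $T(G)\ne T(H)$. Let $g$ be the indicator of the $T$-class of $G$, and take $\mathcal F=\{g,-g\}$. For $\lambda>0$, let $d$ equal $1/\lambda$ between different classes and $0$ within a class. The samples $S=(G,H,\dots,H)$ and $S'=(H,\dots,H)$ have complexities $1/m$ and $0$, while $W_1^T=\lambda W_1^d=1/m$.

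## 5 Conclusion

The stability theorem of [1] follows from the cost of replacing one graph. Together with an elementary estimate for a sum of signs, the same fact gives the partition, covering and quotient bounds.

**Limitations and future work.** We do not revisit the refinement of Dudley's integral in [1], which is independent of the results above. Our lower bounds still assume maximal expressivity. The stability constants are optimal over all hypothesis classes, but particular architectures may admit smaller ones.

## Appendix A: Further related work

Lemma 1 combines two known observations. Comparing suprema along a matching of the samples is the idea of the pseudo-metric proof in [1]. The fact that one sample point adds between 0 and 1 to an unnormalized Rademacher average is part of the self-bounding property used by Boucheron, Lugosi and Massart [9]. Taking the smaller of the two costs removes the separate discrete proof and gives the optimal constant.

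Proposition 3 has a close precursor in Cohen, Kontorovich and Wolfer [10], who study all Boolean functions on a countable set. They also express the complexity exactly through a random walk and estimate it using bounds from the Wallis product.

Lemma 2 is the equal-coefficient case of the sharp Khintchine inequality, for which simpler proofs than the original ones appear in [11, 12]. This case needs only two classical identities: the discrete Tanaka formula, and the convolution identity for return probabilities that underlies the arcsine law [13, Chapter III]. We derive both below. Finally, grouping nearby inputs into the cells of a cover is standard in robustness arguments [14].

## Appendix B: Proofs

### B.1 Averaging over one sign

**Proof of Lemma 1.** Reorder $S'$ so that $\pi$ is the identity. Changing the entries one at a time, it suffices to show that replacing $G$ by $H$ in one position $k$ changes $m\mathcal R_S(\mathcal F)$ by at most $\rho(G,H)$.

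Fix the other signs, and put $h(f)=\sum_{i\ne k}\sigma_if(G_i)$ and $M=\sup_f h(f)$. With $G$ in position $k$, the average of the supremum over $\sigma_k$ is
$$
\varphi(G)=\tfrac12\sup_f\bigl(h(f)+f(G)\bigr)+\tfrac12\sup_f\bigl(h(f)-f(G)\bigr).
$$
Replacing $G$ by $H$ moves each supremum by at most $\sup_f|f(G)-f(H)|$. Moreover, $\varphi$ takes values in $[M,M+1]$: using the same $f$ in both suprema gives $\varphi\ge M$, and $|f|\le1$ gives $\varphi\le M+1$. Hence $|\varphi(G)-\varphi(H)|\le\rho(G,H)$. Now average over the other signs. ∎

**Proof of Lemma 2.** Every integer $z$ satisfies $\frac12|z+1|+\frac12|z-1|=|z|+\mathbf 1_{\{z=0\}}$. Therefore $\mathbb E|Z_{t+1}|=\mathbb E|Z_t|+\mathbb P(Z_t=0)$, where $Z_0=0$. Since $Z_t$ can vanish only for even $t$,
$$
\mathbb E|Z_n|=u_0+\dots+u_{r-1},\qquad\text{where } r=\lceil n/2\rceil\ \text{ and }\ u_k=\binom{2k}{k}4^{-k}.
$$
Squaring the binomial series $\sum_k u_kx^k=(1-x)^{-1/2}$ shows that $\sum_{j+k=s}u_ju_k=1$ for every $s\ge0$. The expansion of $(u_0+\dots+u_{r-1})^2$ contains all terms $u_ju_k$ with $j+k\le r-1$, and only terms with $j+k\le2r-2$. Thus
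$$
n/2\le r\le\bigl(\mathbb E|Z_n|\bigr)^2\le2r-1\le n. \qquad ∎
$$

### B.2 Partitions, covers and quotients

**Proof of Proposition 3.** Let $I_j$ be the set of indices in block $j$, so that $|I_j|=m\mu_j$. Each $f$ is constant on blocks and bounded by 1 in absolute value. Hence, for every $\sigma$,
$$
\sup_f\sum_{i=1}^m\sigma_if(G_i)\le\sum_{j=1}^p\Bigl|\sum_{i\in I_j}\sigma_i\Bigr|.
$$
Under maximal expressivity, some $f$ matches the sign of every nonzero block sum, so equality holds. Take expectations, apply Lemma 2 to each block, and divide by $m$. ∎

**Proof of Proposition 4.** Move every graph to its center. By Lemma 1, this changes the complexity by at most $\lambda\varepsilon$. In the new sample, the entries from one cell are identical, so Proposition 3 gives (1).

For (2), graphs with the same label are at distance zero. They therefore have the same distance to each center and lie in the same cell. So each $\mu_k^\varepsilon$ is a sum of $T$-class frequencies $\mu_j$. Proposition 3 and $\sqrt a+\sqrt b\ge\sqrt{a+b}$ now give
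$$
\mathcal R_S(\mathcal F)\ge\sum_j\sqrt{\frac{\mu_j}{2m}}\ge\sum_k\sqrt{\frac{\mu_k^\varepsilon}{2m}}. \qquad ∎
$$

**Proof of Corollary 5.** Apply Proposition 4 on $(Q,\bar d)$ to the sample $([G_1],\dots,[G_m])$ and the class $\{\bar f:f\in\mathcal F\}$, with the identity map as the invariant. Since $\bar f([G_i])=f(G_i)$, the complexity is unchanged and maximal expressivity is preserved. ∎

### B.3 Stability

**Proof of Theorem 6.** In the pseudo-metric regime, $\rho\le\lambda d$. Apply Lemma 1 with an optimal permutation.

In the discrete regime, let $n_c$ and $n'_c$ count the entries with label $c$ in $S$ and $S'$. For each $c$, match $\min(n_c,n'_c)$ pairs with that label. These pairs have $\rho=0$. Match the remaining entries arbitrarily. This produces
$$
m-\sum_c\min(n_c,n'_c)=\frac12\sum_c|n_c-n'_c|=m\,W_1^T(S,S')
$$
further pairs, each with $\rho\le1$. Lemma 1 gives the claim. ∎
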